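# SOIS: One Importance Sample Reproduces an Entire Run of Private Gradient Descent under a Spectral Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differentially private training approximates full-batch noisy gradient descent (DP-GD) by drawing a new mini-batch in every iteration. Importance sampling, as in DPIS, reduces the resulting error but does not remove it, and a long run still reads most of the dataset. This paper asks how much of the data must be read to reproduce the full-batch run itself.

We propose SOIS, which draws one importance sample before training and reuses it in all iterations. Suppose that each of the $N$ records is sampled with probability at least a constant times its whole-run Gaussian privacy parameter times $\sqrt{\ln(N/\delta)}$, capped at one. Then the entire output sequence of SOIS is within total variation distance $\delta$ of that of DP-GD, for any loss and any number of adaptive iterations. If the sampling covariance is also below the noise covariance in operator norm, by a fixed margin and along typical DP-GD runs, then with high probability no other record is read. The sample size implied by the first condition is necessary up to a constant, for $\delta\le\min(10^{-4},1/N)$, once it exceeds a multiple of $\ln(1/\delta)$. The threshold in the second is sharp already for non-adaptive gradients. Applications include an up to quadratic reduction in the records needed to sample the exponential mechanism, under smoothness and log-Sobolev assumptions, and a simulation of the population oracle for weakly correlated adaptive queries.

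## 1 INTRODUCTION

Models trained on sensitive data can reveal individual records, and differential privacy (DP) is the standard defense. The basic private optimizer, DP-GD, releases the sum of all clipped gradients plus Gaussian noise in each iteration. It has an exact privacy analysis [7] and no sampling error. Its practical substitute, DP-SGD [1], estimates each sum from a fresh mini-batch.

Wei, Bao, Xiao and Yang [21] ask whether this core mechanism can be improved. Their mechanism DPIS samples records in proportion to their gradient norms, which minimizes the trace of the sampling covariance. Three costs remain. Sampling noise is still added to the privacy noise. The statistics that determine the sampling probabilities consume privacy budget. Finally, every iteration needs new records.

The last cost looks unavoidable. When a batch is reused, the model fits that batch, and later gradients are biased in a way that depends on the whole history of training.

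We show that this bias can be cancelled, up to an exponentially small error in the law of the entire run. Our mechanism, *sample-once importance sampling* (SOIS), subtracts the covariance of its sample from the injected noise. It then feeds the noise back into the importance weights: when the noise happens to point along a record's gradient, that record loses weight. The update is a Kalman filter with a *negative* prior covariance. A rare random perturbation of the initial weights cancels the non-Gaussian part of the sampling error.

The required sample size depends on the whole-run privacy parameters and on the *operator norm* of the sampling covariance. It has no further dependence on the dimension or on the number of iterations $T$. For example, give DP-GD the classical $(\epsilon,\delta)$ calibration, with $\epsilon<1$ and $\delta\le 1/N$. If the spectral condition holds at sampling rate $O(\epsilon)$, then the run can be generated from a random $O(\epsilon)$ fraction of the records, fixed in advance.

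Our contributions are:

1. SOIS and its guarantee, which gives it the privacy and utility of DP-GD up to an additive error in probability, even when the sampling probabilities depend on the whole dataset (Theorem 3.1);
2. lower bounds for both of its conditions, against algorithms that read records adaptively (Theorem 4.3);
3. the two applications mentioned in the abstract (Section 5).

The resource that we count throughout is the number of *distinct records read*, not the number of gradient evaluations.

## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure, and TV for total variation distance.

### 2.1 Differential Privacy

*Definition 2.1.* A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all events $O$ and all datasets $D,D'$ that differ by one record.

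The following lemma is immediate from the definition.

**Lemma 2.2.** *If $\mathcal M$ is $(\epsilon,\delta_0)$-DP and $\mathrm{TV}(\mathcal M(D),\mathcal M'(D))\le\delta$ for every $D$, then $\mathcal M'$ is $(\epsilon,\delta_0+(1+e^\epsilon)\delta)$-DP.*

### 2.2 Learning with Differential Privacy

In iteration $t\le T$, record $i\le N$ has a clipped gradient $g_{i,t}\in\mathbb R^d$. It may be any measurable function of that record and of the earlier outputs. This covers non-convex losses, momentum and adaptive optimizers. DP-GD with noise level $s$ releases, in normalized units,

$$y_t=\frac1s\sum_i g_{i,t}+z_t,\qquad z_t\sim\mathcal N(0,I_d).$$

We call $y=(y_1,\dots,y_T)\in\mathbb R^{dT}$ the *transcript*, and denote its law by $P_D$. We stack the gradients of record $i$ as

$$G_i(y)=\frac1s(g_{i,1},\dots,g_{i,T}),\qquad\text{and assume }\|G_i(y)\|\le\mu_i\text{ for all }y. \tag{1}$$

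The number $\mu_i$ is the record's Gaussian privacy parameter for the whole run [7, 13]. Clipping at $c_i$ gives $\mu_i=c_i\sqrt T/s$. A bound can also be enforced by an individual filter [10].

### 2.3 Sampling Methods

Importance sampling puts record $i$ into a set $S$ independently with probability $p_i\in(0,1]$, and weights it by $1/p_i$. For a fixed transcript, the estimate $\sum_{i\in S}G_i/p_i$ is unbiased, with covariance

$$V(y)=\sum_i\Big(\frac1{p_i}-1\Big)G_i(y)G_i(y)^\top. \tag{2}$$

In these units the privacy noise has covariance $I$. Since $V\succeq0$, its norm is at most the sum of the norms of its diagonal blocks:

$$\|V(y)\|\le\frac1{s^2}\sum_t\Big\|\sum_i\Big(\frac1{p_i}-1\Big)g_{i,t}g_{i,t}^\top\Big\|. \tag{3}$$

## 3 SOIS

### 3.1 Solution Overview

SOIS draws $S$ once and trains on it with evolving weights. Before each iteration it checks, using only $S$, that enough noise is left to subtract from. If the check fails, it falls back to the full dataset.

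**Theorem 3.1 (Main result).** *For every $\eta\in(0,1/10)$ there is a constant $C_\eta$ such that the following holds for all $N,d,T$, all gradients satisfying (1), and all $\delta\in(0,1/2]$. Let $\tau=C_\eta\ln(N/\delta)$, and suppose that*

$$p_i\ge\min\{1,\ \mu_i\sqrt{\tau/\eta}\}\quad\text{for all }i. \tag{4}$$

*(a) The transcript of SOIS is within TV distance $\delta$ of $P_D$.*

*(b) SOIS reads no record outside $S$, except with probability at most*

$$\delta+\Pr_{y\sim P_D}\big[\|V(y)\|>1-10\eta\big].$$

The proof is deferred to Section 4. Part (a) needs no spectral assumption. Part (b) involves only the full-batch run, which does not depend on $S$.

**Corollary 3.2.** *If DP-GD is $(\epsilon,\delta_0)$-DP, then SOIS is $(\epsilon,\delta_0+(1+e^\epsilon)\delta)$-DP. This holds even if the $p_i$ are arbitrary functions of the whole dataset, subject to (4).*

*Proof.* The law $P_D$ does not depend on the $p_i$. Apply Theorem 3.1(a) and Lemma 2.2. ∎

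For example, clip all gradients at $c$ and put $\mu=c\sqrt T/s$. Suppose the gradients are spread over about $r$ directions, in the sense that $\|\sum_i g_{i,t}g_{i,t}^\top\|\le Nc^2/r$ in every iteration. By (3), it suffices to take a uniform sample of expected size

$$b=O\Big(N\mu\sqrt{\ln(N/\delta)}+(N\mu)^2/r\Big). \tag{5}$$

### 3.2 Rationale of Reusing the Sample

Suppose that we simply train on $S$ with the fixed weights $1/p_i$. The Kullback–Leibler (KL) divergence of $P_D$ from this run, averaged over $S$, is $\frac12\mathbb E_{P_D}\operatorname{tr}V$. In the example above, this argument needs $b$ of order $(N\mu/\delta)^2$.

To replace the trace by the operator norm, we let the sampling error serve as part of the privacy noise. Put $v_i=G_i/p_i$. If the $v_i$ were fixed vectors, we could output

$$\mathcal N\Big(\sum_{i\in S}w_iv_i,\ \ I-\sum_{i\in S}a_iv_iv_i^\top\Big). \tag{6}$$

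With $(w_i,a_i)=(1,1-p_i)$, this has the right mean and covariance after averaging over $S$. Three obstacles remain:

- The higher cumulants are wrong. Section 3.3 corrects them.
- The $v_i$ depend on the output. Section 4.2 shows that (6) still defines a sequential process, and that each record's error reduces to a one-dimensional one.
- Training could steer toward directions in which $S$ is atypical, so that the covariance in (6) stops being positive. Section 4.3 rules this out by analyzing the sample given the transcript.

### 3.3 Random Initial Weights

**Lemma 3.3.** *For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, for all $p\in(0,1)$ and $\tau\ge1/c_\eta$, there is a random pair $(w,a)\in\mathbb R\times[0,\tau/2]$ satisfying*

1. *$\big\|(1-p)\mathcal N(0,\tau)+p\,\mathbb E\,\mathcal N(w,\tau-a)-\mathcal N(p,\tau)\big\|_1\le e^{-c_\eta\tau}$;*
2. *$\mathbb E\big[a\,e^{c_\eta(a+|w|)}\big]\le(1+\eta)(1-p)$;*
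3. *$\Pr[(w,a)=(1,1-p)]\ge1-\eta$.*

By property 1, a record that acts only with probability $p$ can imitate a deterministic shift by $p$, provided it may remove variance $a$ from the noise. By property 2, it removes hardly more than its sampling variance. The law of $(w,a)$ depends only on $p,\tau,\eta$.

### 3.4 Complete Algorithm

**Algorithm 1: Model training with SOIS**

**Input:** dataset, probabilities $p_i$, noise level $s$, parameters $T,\eta,\tau$.

1. Put each record $i$ into $S$ independently with probability $p_i$.
2. For $i\in S$, independently draw $(w_i,a_i)$ from Lemma 3.3 with $p=p_i$. Use $(1,0)$ if $p_i=1$.
3. Set $\mathbf w\leftarrow(w_i)_{i\in S}$, $A_0\leftarrow\operatorname{diag}(a_i)_{i\in S}$, $A\leftarrow A_0$ and $F\leftarrow0$.
4. For $t=1,\dots,T$:
   - Let $H$ be the $d\times|S|$ matrix with columns $g_{i,t}/(sp_i)$.
   - Set $F\leftarrow F+A_0^{1/2}H^\top HA_0^{1/2}$.
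   - If $\|F\|>1-\eta$, read all records and finish with the fallback of Section 4.2.
   - Set $\Sigma\leftarrow I-HAH^\top$, draw $\xi\sim\mathcal N(0,\Sigma)$, and release $y_t=H\mathbf w+\xi$.
   - Set $\mathbf w\leftarrow\mathbf w-AH^\top\Sigma^{-1}\xi$, and then $A\leftarrow A+AH^\top\Sigma^{-1}HA$.

**Limitations.** Each iteration evaluates $|S|$ gradients and performs linear algebra on $|S|\times|S|$ matrices, so we claim no saving in running time. Records are saved only when (4) allows probabilities well below one, and we have not optimized $C_\eta$. The sample, the weights and the occurrence of a fallback must stay secret. We assume exact real arithmetic and exact sampling of the weights.

## 4 THEORETICAL ANALYSIS

### 4.1 Construction of the Weights

Shifting a Gaussian by $w$ and removing variance $a$ multiplies its moment generating function by $e^{wx-ax^2/2}$. We first realize the multiplier $1+x$.

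**Lemma 4.1.** *There are a random pair $(w,a)\in\mathbb R\times[0,\infty)$ and a constant $\rho\in(0,1/4)$ such that $\mathbb E e^{2\rho(|w|+a)}\le2$ and*

$$\mathbb E\,e^{wx-ax^2/2}=1+x\qquad\text{for all }x>-1/4.$$

*Proof.* Under $\mathbb P_x$, let $X_t=W_t+xt$ be a Brownian motion with drift $x$. Define

$$Z_t=\tfrac12e^{X_t/2+t/8},\qquad \ell_t=\tfrac12\int_0^tZ_u\,du,\qquad a=\inf\{t:\ell_t=1\}.$$

For $x>-1/4$ we have $Z_t\to\infty$, so $a$ is almost surely finite. Itô's formula gives

$$dZ=\tfrac12Z\,dW+(x+\tfrac12)\,d\ell.$$

Let $m$ be the martingale part, stopped at $a$. Its quadratic variation is

$$\tfrac12\int_0^a Z\,d\ell\le\tfrac12\sup_{t\le a}Z_t\le\tfrac12(1+x+\sup|m|).$$

Doob's inequality, applied after localization, shows that $m$ is bounded in $L^2$. Hence $\mathbb E_xZ_a=1+x$ and $\mathbb E_0Z_a^2<\infty$.

Let $(w,a)$ have the law of $(X_a,a)$ under the probability measure $Z_a\,d\mathbb P_0$. Girsanov's theorem at the finite stopping time $a$ gives $\mathbb E e^{wx-ax^2/2}=\mathbb E_xZ_a=1+x$.

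For the tails, let $\bar X$ be the average of $X$ over $[0,t]$, which is $\mathcal N(0,t/3)$ under $\mathbb P_0$. Jensen's inequality gives $\ell_t\ge(t/4)e^{\bar X/2+t/16}$. Thus, for $t\ge4$,

$$\mathbb P_0[a>t]\le\mathbb P_0[\bar X<-t/8]\le e^{-3t/128}.$$

By Cauchy–Schwarz, $a$ also has exponential tails under $Z_a\,d\mathbb P_0$. For small $|x|$, Cauchy–Schwarz again gives

$$\mathbb E e^{xw/2}\le(1+x)^{1/2}\big(\mathbb E e^{ax^2/2}\big)^{1/2}<\infty.$$

So $|w|+a$ has an exponential moment, and dominated convergence provides $\rho$. ∎

*Proof of Lemma 3.3.* The multiplier we need is $\psi(x)=1+(e^{px}-1)/p$. Expanding to second order shows that

$$\psi(x)=e^{x-(1-p)x^2/2}\chi(x),\qquad \chi(x)=1+\sum_{k\ge3}\chi_kx^k.$$

The function $\chi$ is entire in $(x,p)$ and equals $1$ when $p=1$. Cauchy's estimate on $|x|=1$ therefore gives $|\chi_k|\le C_0(1-p)$, with $C_0$ absolute.

**Construction.** Fix a large $M\ge4$, depending only on $\eta$. Let $J=k$ with probability $|\chi_k|M^{-k}$ for $k\ge3$, and let $J=0$ otherwise. Given $J=k>0$, take uniform signs $\sigma_1,\dots,\sigma_k$ conditioned to have product $\operatorname{sign}\chi_k$. Take independent copies $(w^{(j)},a^{(j)})$ of the pair in Lemma 4.1, and set

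$$w=1+M\sum_{j\le J}\sigma_jw^{(j)},\quad a=1-p+M^2\sum_{j\le J}a^{(j)},\quad Y=\sum_{j\le J}\big(|w^{(j)}|+a^{(j)}\big).$$

Every proper subset of the signs is uniform. Hence

$$\mathbb E\prod_{j\le k}(1+\sigma_jMx)=1+(\operatorname{sign}\chi_k)(Mx)^k.$$

Averaging over $J$ gives

$$\mathbb E e^{wx-ax^2/2}=\psi(x)\qquad\text{for real }|x|<1/(4M). \tag{7}$$

Moreover,

$$\mathbb E[e^{2\rho Y};J>0]\le\sum_{k\ge3}|\chi_k|(2/M)^k\le16C_0(1-p)/M^3. \tag{8}$$

Finally, *truncate*: replace $(w,a)$ by $(1,1-p)$ whenever $Y>Y_0:=\rho\tau/(16M^2)$. The truncated pair satisfies $|w|\le1+\rho\tau/(16M)$ and $a\le1+\rho\tau/16$. The latter is at most $\tau/2$ for large $\tau$.

**Properties 2 and 3.** Property 3 follows from (8) when $M$ is large. For property 2, note that $a+|w|\le2+M^2Y$ and $a\le(M^2/\rho)e^{\rho Y}$. For $c_\eta\le\rho/M^2$, inequality (8) yields

$$\mathbb E\big[ae^{c_\eta(a+|w|)}\big]\le e^{2c_\eta}(1-p)\Big(1+\frac{16C_0}{\rho M}\Big).$$

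This is at most $(1+\eta)(1-p)$ when $M$ is large and $c_\eta$ is small.

**Property 1.** The signed measure in property 1 is $p\nu$, where

$$\Phi(z):=e^{-\tau z^2/2}\int e^{zy}\,\nu(dy)=\mathbb E e^{wz-az^2/2}-\psi(z)$$

and the expectation uses the truncated pair. The density of $\nu$ relative to $\mathcal N(0,\tau)$ is square integrable. Write $\Phi(z)=\sum_k\Phi_kz^k$. Expanding this density in Hermite polynomials gives

$$\|\nu\|_1^2\le\sum_k\frac{k!\,|\Phi_k|^2}{\tau^k}=\frac\tau\pi\int_{\mathbb C}|\Phi(z)|^2e^{-\tau|z|^2}\,d^2z.$$

For $|z|\le\rho/M$, both versions of the pair satisfy $|e^{wz-az^2/2}|\le2e^{\rho Y}$. So (7) extends analytically to this disc, and only the truncation contributes to $\Phi$. By (8), for large $M$,

$$|\Phi(z)|\le4\,\mathbb E[e^{\rho Y};Y>Y_0]\le4e^{-\rho Y_0}.$$

For $|z|\ge\rho/M$, use $|z|\le(M/\rho)|z|^2$, the bounds on the truncated pair, and $|\psi(z)|\le e^{|z|}$. These give $|\Phi(z)|\le2e^{\tau|z|^2/4}$ for large $\tau$. Altogether,

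$$\|\nu\|_1^2\le16e^{-\rho^2\tau/(8M^2)}+8e^{-\rho^2\tau/(2M^2)}.$$

Choosing $c_\eta$ small enough completes the proof. ∎

### 4.2 Privacy and Utility Analysis

We now index the transcript by its $m=dT$ scalar coordinates. A vector field $v(y)$ is *predictable* if $v_j$ depends only on $y_{<j}$. A symmetric matrix field $\Gamma(y)$ is predictable if $\Gamma_{jk}$ depends only on $y_{<\max(j,k)}$. Each $G_i$ is predictable.

Let $\mathbf m$ and $\Gamma\succ0$ be predictable, and let $\Gamma=RR^\top$ be the lower triangular Cholesky factorization. Row $j$ of $R$ depends only on $y_{<j}$. So, for $z\sim\mathcal N(0,I_m)$, the equation

$$y=\mathbf m(y)+R(y)z$$

defines $y$ one coordinate at a time. We denote its law by $\mathcal C(\mathbf m,\Gamma)$. Multiplying the conditional densities shows that its density at $y$ is the ordinary $\mathcal N(\mathbf m(y),\Gamma(y))$ density evaluated at $y$. In particular, $P_D=\mathcal C(\sum_iG_i,I)$.

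These laws can be far from Gaussian. Nevertheless, the one-dimensional estimate transfers to them without loss.

**Lemma 4.2.** *Let $v$ be predictable, with $\kappa:=v^\top\Gamma^{-1}v\le1/\tau$ everywhere. For the pair in Lemma 3.3,*

$$\big\|(1-p)\,\mathcal C(\mathbf m,\Gamma)+p\,\mathbb E\,\mathcal C(\mathbf m+wv,\Gamma-avv^\top)-\mathcal C(\mathbf m+pv,\Gamma)\big\|_1\le e^{-c_\eta\tau}.$$

*Proof.* Since $a\kappa\le1/2$, the matrix $\Gamma-avv^\top$ is positive definite. Put $U=v^\top\Gamma^{-1}(y-\mathbf m)$. By the rank-one inverse and determinant formulas, the density of $\mathcal C(\mathbf m+wv,\Gamma-avv^\top)$ relative to $\mathcal C(\mathbf m,\Gamma)$ is

$$\Lambda_{w,a}(U,\kappa)=(1-a\kappa)^{-1/2}\exp\Big(\frac{2wU-w^2\kappa-aU^2}{2(1-a\kappa)}\Big). \tag{9}$$

Append one coordinate by extending $\mathbf m$ with $0$, $\Gamma$ with a diagonal block $1$, and $v$ with $\sqrt{1/\tau-\kappa}$. Predictability is preserved. Each original law is a marginal of its extension, so it suffices to treat the case $\kappa\equiv1/\tau$.

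Under $\mathcal C(\mathbf m,\Gamma)$ we have $U=\sum_ju_jz_j$, where $u=R^{-1}v$ is predictable and $\sum_ju_j^2=\kappa$. Successive conditioning gives $\mathbb E e^{\mathrm ixU+x^2\kappa/2}=1$ for real $x$. Hence $U\sim\mathcal N(0,1/\tau)$. The norm in question is therefore

$$\mathbb E_U\big|1-p+p\,\mathbb E_{w,a}\Lambda_{w,a}(U,1/\tau)-\Lambda_{p,0}(U,1/\tau)\big|,$$

whatever $\mathbf m,\Gamma,v$ are. The scalar case $\mathbf m=0$, $\Gamma=\tau$, $v=1$ is property 1. ∎

**Replacing one record at a time.** Let $\omega_k=(w_k,a_k)$ be the initial pair of record $k$, with $\omega_k=(0,0)$ if $k\notin S$. The $\omega_k$ are independent. Recall that $v_k=G_k/p_k$, and start from

$$\mathbf m_0=\sum_ip_iv_i,\qquad\Gamma_0=I.$$

Given $\omega_{<k}$, let $R$ be the Cholesky factor of $\Gamma_{k-1}$, and let $u=R^{-1}v_k$. Define

$$\tilde u_j=u_j\,\mathbf 1\Big[\sum_{l\le j}u_l^2\le1/\tau\Big],\qquad\tilde v_k=R\tilde u,$$

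$$\mathbf m_k=\mathbf m_{k-1}+(w_k-p_k)\tilde v_k,\qquad\Gamma_k=\Gamma_{k-1}-a_k\tilde v_k\tilde v_k^\top.$$

All these fields are predictable. Also $\tilde v_k^\top\Gamma_{k-1}^{-1}\tilde v_k\le1/\tau$, so $\Gamma_k\succ0$. A record with $p_k=1$ changes nothing.

The **fallback** of Algorithm 1 continues the transcript according to $\mathcal C(\mathbf m_N,\Gamma_N)$. Once all records are read, these fields can be computed one coordinate at a time.

**The algorithm has law $\mathcal C(\mathbf m_N,\Gamma_N)$ given $\omega$.** Suppose that the check in iteration $t$ passes, and restrict all fields to the first $t$ blocks. The matrices $F$ and $\sum_ia_iv_iv_i^\top$ have the same nonzero eigenvalues. Hence

$$I-\sum_{i<k}a_iv_iv_i^\top\succeq\eta I\quad\text{for every }k.$$

If $p_k<1$, condition (4) gives $\|v_k\|^2\le\eta/\tau$. By induction on $k$, for each such record $v_k^\top\Gamma_{k-1}^{-1}v_k\le1/\tau$ on these blocks, and so $\tilde v_k=v_k$ there. Thus $(\mathbf m_N,\Gamma_N)$ agrees with the parameters of (6) on the first $t$ blocks.

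It remains to identify the conditional laws of (6). Consider a Gaussian vector with two blocks, with

$$\text{mean }\begin{pmatrix}H\\H'\end{pmatrix}\mathbf w\quad\text{and covariance }\ I-\begin{pmatrix}H\\H'\end{pmatrix}A\begin{pmatrix}H\\H'\end{pmatrix}^{\!\top}.$$

Its first block is $H\mathbf w+\xi$, with $\xi\sim\mathcal N(0,\Sigma)$. Given that block, the second has mean $H'(\mathbf w-AH^\top\Sigma^{-1}\xi)$ and covariance $I-H'(A+AH^\top\Sigma^{-1}HA)H'^\top$. These are the updates of Algorithm 1, which proves the claim.

*Proof of Theorem 3.1(a).* Let $Q_k$ be the joint law of $(\omega_{\le k},y)$ when $y\sim\mathcal C(\mathbf m_k,\Gamma_k)$. Thus $Q_0=P_D$, and $Q_N$ describes SOIS. For fixed $\omega_{<k}$, apply Lemma 4.2 with

$$\mathbf m=\mathbf m_{k-1}-p_k\tilde v_k,\qquad\Gamma=\Gamma_{k-1},\qquad v=\tilde v_k. \tag{10}$$

It shows that the $(\omega_{<k},y)$-marginal of $Q_k$ is within TV distance $e^{-c_\eta\tau}$ of $Q_{k-1}$.

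Now generate the variables in the opposite order. Draw $y\sim P_D$. Then, for $k=1,2,\dots$, draw $\omega_k$ from its conditional law under $Q_k$ given $(\omega_{<k},y)$. Call the resulting joint laws $Q'_k$. Attaching the same conditional law to two measures preserves their distance, so induction gives

$$\mathrm{TV}(Q_k,Q_k')\le ke^{-c_\eta\tau}. \tag{11}$$

The $y$-marginal of $Q_N'$ is $P_D$. This proves (a) when $C_\eta$ is large. ∎

### 4.3 Number of Records Read

*Proof of Theorem 3.1(b).* A fallback implies $\|\sum_ka_kv_kv_k^\top\|>1-\eta$ on the completed transcript. We bound the probability of this event under $Q'_N$. There $y$ is drawn first, so the $v_k(y)$ are fixed vectors while the sample is generated.

**The transcript says little about each record.** Let $U_k,\kappa_k$ be the quantities of Lemma 4.2 for the choice (10). They are functions of $(\omega_{<k},y)$. Fix a small constant $u_0\le c_\eta/2$, depending on $\eta$, and let $E_k=\{|U_k|\le u_0\}$.

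Under $Q_{k-1}$, the variable $U_k-p_k\kappa_k$ is a martingale with conditionally Gaussian increments and total conditional variance at most $1/\tau$. Together with (11), this gives, for $\tau\ge2/u_0$,

$$Q'_N[E_k^c]\le2e^{-\tau u_0^2/8}+Ne^{-c_\eta\tau}. \tag{12}$$

Given $(\omega_{<k},y)$, the law of $\omega_k$ is its prior law reweighted by $\Lambda_{\omega_k}(U_k,\kappa_k)$. On $E_k$, formula (9) and $a\kappa_k\le1/2$ give

$$\Lambda_{w,a}\le e^{a/\tau+2u_0|w|}.$$

Also $\Lambda_{0,0}=1$, and $\Lambda_{1,1-p_k}\ge1-\eta$ when $u_0$ is small and $\tau$ is large. By property 3, the normalizing constant is at least $(1-\eta)^2$.

Put $a_k'=a_k\mathbf 1[E_k]$, and take $\tau\ge2/c_\eta$. For $0\le x\le c_\eta/2$, property 2 and $e^{xa}-1\le xae^{xa}$ give

$$\mathbb E\big[e^{xa'_k}-1\mid\omega_{<k},y\big]\le\frac{1+\eta}{(1-\eta)^2}\,x\,p_k(1-p_k)\le(1+4\eta)\,x\,p_k(1-p_k). \tag{13}$$

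**Matrix concentration.** Fix $y$ with $\|V(y)\|\le1-10\eta$. Work in the span of the $v_k(y)$, which has dimension at most $N$. Let $\gamma=c_\eta\tau/(2\eta)$. If $p_k<1$ then $\gamma\|v_k\|^2\le c_\eta/2$, and if $p_k=1$ then $a_k=0$. As the matrices have rank at most one, (13) implies

$$\log\mathbb E\big[e^{\gamma a_k'v_kv_k^\top}\mid\omega_{<k},y\big]\preceq\gamma(1+4\eta)\,p_k(1-p_k)\,v_kv_k^\top.$$

The right-hand sides are fixed given $y$, and they sum to $\gamma(1+4\eta)V(y)$.

We use Lieb's inequality in the form $\mathbb E\operatorname{tr}e^{B+X}\le\operatorname{tr}e^{B+\log\mathbb E e^X}$, for a fixed symmetric $B$ and a random symmetric $X$ [19, Corollary 3.3]. Apply it conditionally for $k=N,\dots,1$, using the monotonicity of $\operatorname{tr}\exp$. This yields

$$\mathbb E\Big[\operatorname{tr}e^{\gamma\sum_ka_k'v_kv_k^\top}\,\Big|\,y\Big]\le Ne^{\gamma(1+4\eta)(1-10\eta)}\le Ne^{\gamma(1-6\eta)}.$$

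By Markov's inequality, $\|\sum_ka_k'v_kv_k^\top\|>1-\eta$ has conditional probability at most $Ne^{-5c_\eta\tau/2}$.

Finally, sum (12) over $k$ and pass back to $Q_N$ by (11). The fallback probability is at most

$$P_D[\|V\|>1-10\eta]+Ne^{-5c_\eta\tau/2}+2Ne^{-\tau u_0^2/8}+(N^2+N)e^{-c_\eta\tau}.$$

For large $C_\eta$, the last three terms total at most $\delta$. ∎

### 4.4 Lower Bounds

Fix the optimizer and the bounds $\mu_i$. A *$\delta$-simulator* is any randomized algorithm that reads records adaptively and whose output is within TV distance $\delta$ of $P_D$ on every dataset satisfying (1). Reading a record reveals it completely. SOIS is a $\delta$-simulator for every fixed choice of the $p_i$ satisfying (4).

**Theorem 4.3.** *Consider any $\delta$-simulator.*

*(a) Let $\delta\le10^{-4}$, $L=\lceil\ln(1/\delta)\rceil$ and $B=\sum_i\min\{1,\mu_i\sqrt L\}$. If $B\ge13L$, then on every dataset the simulator reads at least $B/25$ records in expectation.*

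*(b) Let the $G_i$ be constant vectors satisfying (1), and run the simulator on $(\sigma_iG_i)_i$ with independent uniform signs. Let $q_i$ be the probability that it reads record $i$, and put $p_i=\min\{1,q_i+4N\delta\}$. Then the matrix (2) satisfies $\|V\|\le1$.*

*Proof.* (a) Let $J$ be a set of records with $\mu_J:=\sum_{i\in J}\mu_i\ge2\sqrt L$. Form $D^\pm$ by giving each $i\in J$ a linear loss with $G_i=\pm\mu_ie$, for a common unit vector $e$. Under $P_{D^\pm}$, the statistic

$$\Big\langle e,\ y-\sum_{i\notin J}G_i(y)\Big\rangle$$

has law $\mathcal N(\pm\mu_J,1)$. So $\mathrm{TV}(P_{D^+},P_{D^-})\ge1-\delta$, and the simulator's two output laws are at distance at least $1-3\delta$. A run on $D$ that avoids $J$ proceeds identically on $D^+$ and $D^-$. Hence such runs have probability at most $3\delta$.

Greedily form $n_0\ge(B-2)/3\ge4L$ disjoint cells of records, each with $\sum\min\{1,\mu_i\sqrt L\}\in[2,3)$. Let $J$ be the union of $L$ distinct random cells, so that $\mu_J\ge2\sqrt L$. A run that reads at most $n_0/4$ records avoids $J$ with probability at least $2^{-L}$. Such runs therefore have probability at most $3\delta\,2^L\le1/2$. The expected number of records read is at least $n_0/8\ge B/25$.

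(b) Let $\mathcal I=\{i:p_i<1\}$, and let $H$ have columns $(G_i)_{i\in\mathcal I}$. Condition on the simulator's coins, the signs it read, and the signs outside $\mathcal I$. The remaining signs are independent and uniform. So every estimator of $\langle u,\sigma_{\mathcal I}\rangle$ from $(y,\sigma_{\mathcal I^c})$ has mean squared error at least $\sum_{i\in\mathcal I}(1-q_i)u_i^2$.

Under the full-batch law, subtracting the known terms from $y$ leaves $H\sigma_{\mathcal I}+z$. The best linear estimator has error $u^\top(I+H^\top H)^{-1}u$. Clipping it to $[-\sum|u_i|,\sum|u_i|]$ does not increase the error, and bounds the squared error by $4N\|u\|^2$. Passing to the simulator's law thus costs at most $4N\delta\|u\|^2$. It follows that

$$\operatorname{diag}(1-p_i)_{i\in\mathcal I}\preceq(I+H^\top H)^{-1}.$$

Inverting gives $H^\top H\preceq\operatorname{diag}(p_i/(1-p_i))$, which is equivalent to $\|V\|\le1$. ∎

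For $\delta\le1/N$, part (a) matches the sample size required by (4) up to a factor depending only on $\eta$. Part (b) shows that the threshold $1-10\eta$ cannot be raised above one, apart from the slack $4N\delta$. We prove this sharpness for non-adaptive gradients, not for every loss.

Part (a) also shows what reuse gains. Take $\mu_i=\mu\le1/\sqrt L$, and simulate each iteration separately from a fresh batch. Each iteration then reads $\Omega(N\mu\sqrt{L/T})$ records, provided $N\mu\sqrt{L/T}\ge13L$. The total of the batch sizes is $\Omega(\sqrt T\,B)$, whereas (4) asks for $O(B)$ when $\delta\le1/N$.

## 5 APPLICATIONS

### 5.1 The Exponential Mechanism

The sample size does not grow when a run is divided into more and smaller steps. We can therefore follow Langevin dynamics to its stationary law.

Let $\pi\propto\exp(-f_0-\sum_{i=1}^Nf_i)$ on $\mathbb R^d$, where $f_0$ is public and each $f_i$, $i\ge1$, is differentiable and $c_i$-Lipschitz. We assume the following:

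- The total potential has a $\beta$-Lipschitz gradient.
- The law $\pi$ satisfies a log-Sobolev inequality with constant $\alpha$. This holds if the potential is $\alpha$-strongly convex.
- A public initial law has KL divergence at most $\Delta$ from $\pi$, where $\Delta\ge1$.

Put

$$K=\sum_ic_i,\qquad\lambda=\sup_\theta\Big\|\sum_i\frac K{c_i}\nabla f_i(\theta)\nabla f_i(\theta)^\top\Big\|\le K^2,\qquad h=\frac{\ln(\Delta/\delta^2)}\alpha.$$

**Corollary 5.1.** *Under these assumptions, let $\delta\le1/2$ and*

$$b=h\lambda+CK\sqrt{h\ln(N/\delta)}=\tilde O\big(\lambda/\alpha+K/\sqrt\alpha\big),$$

*where $C$ is an absolute constant. There is a sampler whose output is within TV distance $2\delta$ of $\pi$. With probability at least $1-\delta$, it reads only one importance sample with $p_i=\min\{1,bc_i/K\}$.*

*Proof.* Run the unadjusted Langevin algorithm for $T$ steps of size $h/T$. By [20, Theorem 1], if $h/T\le\alpha/(4\beta^2)$, then the last iterate has KL divergence at most $e^{-\alpha h}\Delta+8hd\beta^2/(\alpha T)$ from $\pi$. For large $T$ this is at most $2\delta^2$, so the TV distance is at most $\delta$.

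This algorithm is DP-GD with $s^2=2T/h$. Thus $\mu_i=c_i\sqrt{h/2}$, and (3) gives $\|V\|\le h\lambda/(2b)\le1/2$. Neither bound depends on $T$. Apply Theorem 3.1 with $\eta=1/20$. ∎

The high-accuracy stochastic samplers of [12, 5] have query bounds containing a term $\tilde O(K^2/\alpha)$, and they draw fresh records as they go. If the gradients are spread over $r$ directions, so that $\lambda\le K^2/r$, then Corollary 5.1 reads $\tilde O(K/\sqrt\alpha+K^2/(r\alpha))$ records. The reduction is quadratic once $r\ge K/\sqrt\alpha$.

For linear $f_i$ and $f_0=\alpha\|\theta\|^2/2$, sampling $\pi$ is the case $T=1$, $s=\sqrt\alpha$ of our model. The lower bounds of Theorem 4.3 therefore apply here too.

### 5.2 Adaptive Queries to a Population

An analyst adaptively chooses queries $q_1,\dots,q_T:\mathcal X\to[-1,1]$ about an unknown distribution $\mathcal Q$. The *population oracle* answers $\mathbb E_{\mathcal Q}q_t$ plus independent $\mathcal N(0,s^2)$ noise. It has no sample to overfit.

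**Corollary 5.2.** *Suppose that on every transcript the $T\times T$ matrix $(\mathbb E_{\mathcal Q}q_tq_{t'})$ has norm at most $\lambda$. Let $\delta\le1/2$ and*

$$n\ge C\Big(\frac\lambda{s^2}+\frac{\sqrt{T\ln(n/\delta)}}s+\ln\frac1\delta\Big),$$

*where $C$ is an absolute constant. Then a mechanism holding $n$ independent samples from $\mathcal Q$ can produce a transcript within TV distance $\delta$ of the population oracle's.*

*Proof.* Fix the analyst's coins. Imagine a dataset of $N=\lceil(100n/\delta)^2\rceil$ independent samples $X_i$, with $g_{i,t}=q_t(X_i)/N$. Run SOIS with $p_i=n/(2N)$, $\eta=1/20$ and error $\delta/10$. Condition (4) holds because $\mu_i=\sqrt T/(Ns)$. Only the sampled records need to exist. We abort on a fallback, or if more than $n$ records are sampled. The latter has probability at most $e^{-n/6}$.

Compare two joint laws of dataset and transcript, one using the population oracle and one using the full batch. Under the first, the transcript is independent of the dataset. Its KL divergence from the second is therefore at most $T/(2Ns^2)\le n^2/N$, and their TV distance is at most $\delta/100$.

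By the same independence, the empirical second-moment matrix of the queries has expected Frobenius error at most $T/\sqrt N$. Since $V$ is at most $2/(ns^2)$ times this matrix, Markov's inequality gives $\|V\|\le1/2$ except with probability $8n/\sqrt N$. By Theorem 3.1, all the errors sum to less than $\delta$. ∎

Consequently, $\tilde O(\sqrt T/\zeta+\lambda/\zeta^2)$ samples answer all such queries to accuracy $\zeta$ with high probability. The bound $\tilde O(\sqrt T/\zeta^2)$ of [3] needs no assumption on correlations. Ours is smaller when $\lambda\ll\sqrt T$ and $\zeta\ll1$, and it also determines the joint law of the answers.

## 6 RELATED WORK

DPIS [21] is the starting point of this paper. Fay et al. [9] also study amplification by importance sampling, and Bun et al. [4] show that data-dependent sampling can degrade privacy. Räisä et al. [16] explain the advantage of large batches, and Dong and Özgür [8] compare subsampling schemes for DP-SGD. These works analyze the privacy of a subsampled mechanism. SOIS instead reproduces the full-batch law, so it needs no amplification analysis.

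Subtracting estimated gradient covariance from injected noise is a known device in stochastic gradient MCMC [2]. The closest analysis is that of Das, Nagaraj and Raj [6], who compare the trajectories of mini-batch and full-batch Langevin algorithms. They use fresh batches in every step, and their error decays polynomially in the batch size. High-accuracy samplers based on unbiased estimation and rejection appear in [12, 5], and exact mini-batch Gibbs sampling appears in [22]. These methods also redraw records throughout. To our knowledge, no earlier result reproduces an arbitrary adaptive run from one fixed sample under an operator-norm condition.

Several ingredients have precedents. Realizing a signed correction by genuine randomness is the theme of Bernoulli factories [15] and of signed-kernel reductions [14]. Lemma 4.1 is in the spirit of localized Bismut formulas [18]. The fact that adaptive Gaussian steps of fixed total variance behave like a single step, used in Lemma 4.2, underlies fully adaptive Gaussian composition [17, 13]. The concentration argument follows Tropp [19]. Theorem 4.3(a) is a rare-event argument related to the lower bound in [5], and Theorem 4.3(b) is an analogue of the Godambe–Joshi bound in survey sampling [11].

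## 7 CONCLUSION

One importance sample can reproduce an entire adaptive run of DP-GD, up to total variation error $\delta$. It suffices that each record's sampling probability exceed its privacy parameter by a factor of order $\sqrt{\ln(N/\delta)}$, and that the sampling covariance fit inside the privacy noise with a fixed margin. Both requirements are tight in the senses of Theorem 4.3. It remains open whether the number of gradient evaluations can be made comparable to the number of records read, and how to learn the best probabilities during training.
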